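# Learning Linear Gaussian Polytree Models from Marginal Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a linear Gaussian polytree can be learned from interventional experiments in which no two variables are ever measured together. The only data are the variances of the variables in each experiment. For polytrees on $p$ nodes with in-degree at most $k$, we characterize the designs for which these variances generically determine the graph, including all orientations. For fixed $k$, the least number of experiments is $\log_2p+(k+\frac12)\log_2\log_2p+O(1)$, whether or not the targets are known. To first order, this equals the number needed with joint distributions and known targets. If the graph may have one additional edge, at least $p-2$ experiments are necessary. For interventions of random strength, a polynomial-time procedure recovers the polytree from $(1+\epsilon)\log_2p$ experiments with unknown targets and a constant number of observations per variable and experiment.

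## 1 Introduction

Causal discovery usually starts from the dependence between jointly observed variables. For polytrees, little of the joint distribution is needed. Tramontano, Waldmann, Drton and Duarte [21] learn the interventional equivalence class from marginals of dimension two and three. Their skeleton step keeps only correlations. Their single-edge score leaves the variances unconstrained, because tracking the effect of upstream interventions appears expensive and of little benefit [21, Remark 4.1].

We ask how much information lies in the part they discard. Can the polytree be learned from the *diagonals* of the covariance matrices, and with how many experiments? These are the data available when measuring one variable destroys the specimen, or when only per-variable summaries are released.

The diagonals turn out to be nearly as informative as the full matrices. The parents of a node in a polytree are independent, so the variances obey linear equations along the same graph. A Hall-type condition on the design is necessary and sufficient for recovering these equations (Theorem 4.2). The sign pattern of each equation reveals which node is the child, so the targets need not be known (Theorem 4.3). We determine the optimal number of experiments (Theorem 4.4 and Corollary 4.5), show that the polytree assumption is essential (Proposition 4.6), and prove a finite-sample guarantee (Theorem 4.7).

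## 2 Related Work

Polytree learning goes back to Rebane and Pearl [16]. Optimal observational sample sizes, of order $\log p$, are given in [10, 22], and known interventions are treated in [21]. All of these methods use correlations.

With joint observations and known targets, logarithmically many experiments identify a directed acyclic graph (DAG) [4, 8]. Ouyang, Wang and Seigal [13] show that the covariance matrices of $\lceil\log_2p\rceil$ perfect interventions and one observational experiment suffice, and that this number is necessary. Unknown targets are treated in [5, 18], and Lee, Jin and Aragam [9] give finite-sample guarantees with $O(\log p)$ unknown interventions. These results cover more general graphs than ours, but use whole covariance matrices.

Changes in univariate marginals have been used to infer ancestral relations [2, 3, 20]. To recover a whole graph, this approach intervenes on the nodes one at a time. Sorting the observational variances gives a causal order only for special parameter values [17].

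The closest result in technique is due to Pfister and Peters [15], who identify a sparse causal effect on one response from few instruments. Lemma 4.1 adapts their generic rank argument to variances. They consider neither unknown targets that include the response nor the size of designs that work for every graph. Our design condition extends completely separating systems [8, 19] and resembles the Hall condition for combinatorial batch codes [14]. Our bounds on designs use Lubell's permutation argument [11] (see [23] for coding versions), the deletion method [1], and the constructions of [6, 7].

To our knowledge, no earlier result identifies a causal graph from univariate variances in logarithmically many experiments.

## 3 Preliminaries

### 3.1 Notation for Graphs

Let $G=(V,E)$ be a DAG with $|V|=p$, and write $\operatorname{pa}(v)$ for the parents of $v$. The *in-degree* of $G$ is $\max_v|\operatorname{pa}(v)|$. We call $G$ a *polytree* if its skeleton is a tree, in which case $|E|=p-1$. We write $[d]=\{1,\dots,d\}$.

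### 3.2 Linear Structural Causal Models and Interventions

We use the model of [21]. A *design* is a list $\mathcal I=(I_1,\dots,I_d)$ of subsets of $V$, chosen in advance, with repetitions allowed. There is also an observational experiment $I_0=\emptyset$, which we do not count. In experiment $j$,

$$X_v^j=\sum_{u\in\operatorname{pa}(v)}\lambda^j_{uv}X^j_u+\varepsilon^j_v,\qquad \varepsilon_v^j\sim\mathcal N(0,\omega_v^j),$$

with independent errors. The observational parameters are $\lambda_{uv}\neq0$ and $\omega_v>0$. If $v\notin I_j$, then $\lambda^j_{uv}=\lambda_{uv}$ and $\omega_v^j=\omega_v$. If $v\in I_j$, then $\lambda^j_{uv}\in\mathbb R$ and $\omega^j_v>0$ are free. The vector of all free parameters is $\theta$.

The *signature* of $v$ is $A_v=\{j\in[d]:v\in I_j\}$. Its complement is $B_v=[d]\setminus A_v$.

### 3.3 Marginal Variances

The *variance table* has entries $s_v^j=\operatorname{Var}(X_v^j)$ and rows $s^0,\dots,s^d\in\mathbb R^V$. Put $a_{uv}=\lambda_{uv}^2$ and define the affine form

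$$f_v(\sigma)=\sigma_v-\omega_v-\sum_{u\in\operatorname{pa}(v)}a_{uv}\sigma_u,\qquad\sigma\in\mathbb R^V.$$

The coefficient of $\sigma_x$ in an affine form is its *slope* at $x$.

**Proposition 3.1 (Variance equations).** *Fix a polytree and its observational parameters. A table with positive entries is the variance table for some choice of interventional parameters if and only if*

$$f_v(s^j)=0\quad\text{for all }v\in V,\ j\in B_v\cup\{0\}.\tag{1}$$

*Proof.* Distinct parents of $v$ are functions of disjoint sets of errors, since otherwise the skeleton would contain a cycle. Hence

$$s_v^j=\omega_v^j+\sum_{u\in\operatorname{pa}(v)}(\lambda_{uv}^j)^2s_u^j,\tag{2}$$

as also used in [10, 21]. This gives (1). Conversely, set $\lambda^j_{uv}=0$ and $\omega_v^j=s_v^j$ whenever $v\in I_j$, and apply (2) in topological order. ∎

Define $y_v,\delta_v\in\mathbb R^d$ by $y_v^j=s_v^j-s_v^0$ and $\delta_v^j=f_v(s^j)$. Then $\delta_v$ is supported on $A_v$, and

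$$y_v=\delta_v+\sum_{u\in\operatorname{pa}(v)}a_{uv}y_u.\tag{3}$$

The entries of $y$ are therefore polynomials in $a=(a_{uv})$ and $\delta=(\delta_v^j)_{j\in A_v}$.

**Lemma 3.2.** *A nonzero polynomial in $(a,\delta)$ takes a nonzero value for Lebesgue-almost every $\theta$.*

*Proof.* Fix all parameters except the interventional error variances. By (2),

$$\delta_v^j=\omega_v^j-\omega_v+\sum_{u\in\operatorname{pa}(v)}\big((\lambda^j_{uv})^2-a_{uv}\big)s_u^j.$$

So the map from these error variances to $\delta$ is affine, with a unit triangular linear part. For almost all observational coefficients, the polynomial remains nonzero as a polynomial in $\delta$. Fubini's theorem finishes the proof. ∎

The same proof covers perfect interventions, provided their error variances are free.

## 4 Learning Polytrees from Marginal Variances

### 4.1 Identifiability with Known Targets

**Definition 4.1.** A polytree $G$ is *variance-identifiable* under $\mathcal I$ if, for almost every $\theta$, its variance table is not a variance table of any other polytree under $\mathcal I$.

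**Definition 4.2.** A design is *$k$-resolving* if, for every $v\in V$ and every $S\subseteq V\setminus\{v\}$ with $|S|\le k+1$,

$$\Big|\bigcup_{u\in S}A_u\setminus A_v\Big|\ge|S|.\tag{4}$$

In words, at least $|S|$ experiments target some node of $S$ and spare $v$. For $k=0$ this is a completely separating system. From now on, $k\ge1$.

**Lemma 4.1.** *Let $G$ be a polytree. The following hold for almost every $\theta$.*

*(i) Let $T\subseteq V$ and $B\subseteq[d]$ satisfy $|B\cap\bigcup_{u\in S}A_u|\ge|S|$ for all $S\subseteq T$. Then the restrictions $y_u|_B$, $u\in T$, are linearly independent.*

*(ii) Let the design be $k$-resolving, $v\notin Q$ and $|Q|\le k$. If $y_v=\sum_{q\in Q}c_qy_q$ on $B_v$, then $\operatorname{pa}(v)\subseteq Q$. Moreover, $c_q=a_{qv}$ for $q\in\operatorname{pa}(v)$, and $c_q=0$ otherwise.*

*Proof.* There are finitely many claims. By Lemma 3.2, each linear independence can be verified at a single value of $(a,\delta)$ in (3). Let $e_1,\dots,e_d$ be the standard basis.

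(i) Hall's theorem gives an injection $\mu:T\to B$ with $\mu(u)\in A_u$. Take $a=0$ and $\delta_u=e_{\mu(u)}$.

(ii) Suppose $u\in\operatorname{pa}(v)\setminus Q$. By (4), there is an injection $\mu:Q\cup\{u\}\to B_v$ with $\mu(x)\in A_x$. Take $a_{uv}=1$ and $\delta_x=e_{\mu(x)}$ for $x\in Q\cup\{u\}$, and set everything else to zero. Then $y_v=e_{\mu(u)}$ and $y_q=e_{\mu(q)}$ for $q\in Q$. So these vectors are independent on $B_v$ for almost every $\theta$, which excludes the assumed relation.

Thus $\operatorname{pa}(v)\subseteq Q$. The coefficients are determined by (3), since the $y_q|_{B_v}$ are independent by (i). ∎

**Theorem 4.2.** *Let $p\ge k+2$. Every polytree of in-degree at most $k$ is variance-identifiable under $\mathcal I$ if and only if $\mathcal I$ is $k$-resolving.*

*Proof. Sufficiency.* Take $\theta$ as in Lemma 4.1. Let $G'$ be a polytree of any in-degree with the same table, and let $Q_v$ be the parent set of $v$ in $G'$. On $B_v$, the vector $y_v$ is a linear combination of the $y_q$, $q\in Q_v$. By Lemma 4.1(ii), either $|Q_v|>k$ or $Q_v\supseteq\operatorname{pa}(v)$.

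Hence $|Q_v|\ge|\operatorname{pa}(v)|$, with equality only if the sets coincide. Both graphs have $p-1$ edges, so $G'=G$.

*Necessity.* Let $(v,S)$ violate (4), with $S$ minimal under inclusion. We construct polytrees $G\neq G'$ of in-degree at most $k$ that differ only in the parents of $v$. All nodes not mentioned are children of $v$ in both. By Proposition 3.1, it suffices to show that, on a nonempty open set of parameters of $G$, equation (1) for $v$ can be rewritten in terms of its parents in $G'$, with positive coefficients and positive error variance.

Suppose first that $S=\{x\}$, so that $A_x\subseteq A_v$. Pick a third node $z$. Let $G$ contain $z\to x\to v$, and let $G'$ contain $x\leftarrow z\to v$. For $j\in B_v\cup\{0\}$,

$$s_v^j=(\omega_v+a_{xv}\omega_x)+a_{xv}a_{zx}s_z^j,$$

as required.

Now suppose $|S|\ge2$, and put $J=\bigcup_{u\in S}A_u\setminus A_v$. By minimality, $|J|=|S|-1$, and Hall's theorem matches every subset of $S$ of size $|S|-1$ bijectively to $J$. Choose distinct $x,z\in S$. Both graphs contain $x\to z$. The parents of $v$ are $S\setminus\{z\}$ in $G$ and $S\setminus\{x\}$ in $G'$.

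The set $S$ contains all its ancestors, so $y_u|_{B_v}$ is supported on $J$ for $u\in S$. Let $D_x$ and $D_z$ be the determinants of the columns $y_u|_J$, $u\in S$, with $x$ and $z$ omitted, respectively. If $D_x\ne0$, there is a unique relation

$$y_x=\sum_{u\in S\setminus\{x\}}c_uy_u\quad\text{on }B_v,$$

and $c_z=\pm D_z/D_x$ with a fixed sign. Put $c_0=s_x^0-\sum_uc_us_u^0$. For $j\in B_v\cup\{0\}$, substitution gives

$$s_v^j=(\omega_v+a_{xv}c_0)+a_{xv}c_zs_z^j+\sum_{u\in S\setminus\{x,z\}}(a_{uv}+a_{xv}c_u)s_u^j.$$

It remains to satisfy the open conditions

$$D_x\neq0,\qquad c_z>0,\qquad\omega_v+a_{xv}c_0>0,\qquad a_{uv}+a_{xv}c_u>0\ \ (u\in S\setminus\{x,z\}).\tag{5}$$

Temporarily set $\lambda_{xz}=\lambda_{xv}=0$ and all other observational parameters to $1$. Let the interventions keep the coefficients and set $\omega_u^j=1+\delta_u^j$, with $|\delta_u^j|<1$. Then $y_u=\delta_u$ for $u\in S$.

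Because of the matchings, we can choose $\delta$ with $D_xD_z\neq0$. Replacing $\delta_z$ by $-\delta_z$ changes the sign of $D_x$ and fixes $D_z$, so we can arrange $c_z>0$. Now (5) holds at this point. By continuity, it holds on a nonempty open set of parameters with nonzero coefficients. ∎

**Remark 4.1.** Lemma 4.1(ii) also identifies every $\lambda_{uv}^2$, and (1) then gives every $\omega_v$. On a tree, any change of edge signs results from changing the signs of variables. The variances therefore determine the observational joint distribution up to the maps $X_v\mapsto-X_v$.

### 4.2 Identifiability with Unknown Targets

If the targets are unknown, we must find the rows on which each equation holds and decide which node it belongs to. For the second task we use signs: $f_v$ has a negative constant term and exactly one positive slope, at $v$.

**Definition 4.3.** A design is *strongly $k$-resolving* with weight $w$ if every signature has size $w$, and the signatures of any $r$ nodes, $2\le r\le k+1$, have a union of size at least $w+r$.

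Such a design is $k$-resolving. Indeed, for nonempty $S$ as in (4), the signatures of $S\cup\{v\}$ cover at least $w+\min(|S|+1,k+1)\ge w+|S|$ experiments.

**Theorem 4.3.** *Let $\mathcal I$ be strongly $k$-resolving with weight $w$, and let $G$ be a polytree of in-degree at most $k$ on $p\ge2$ nodes. For almost every $\theta$, the pair $(G,\mathcal I)$ is the only one that produces its variance table, among all polytrees of in-degree at most $k$ and all designs that target each node at most $w$ times.*

*Proof.* Take $\theta$ as in Lemma 4.1, and let $(G',\mathcal I')$ produce the same table. Fix $v$. Let $f'$ be its affine form in $G'$, let $A'_v$ be its signature in $\mathcal I'$, and let $T$ consist of $v$ and its parents in $G'$.

Choose any set $C$ of size $w$ with $A_v'\subseteq C\subseteq[d]$, and put $B=[d]\setminus C$. Since $f'(s^j)=0$ for $j\in B\cup\{0\}$, the slopes of $f'$ give a linear dependence among the $y_u|_B$, $u\in T$.

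Suppose $C\neq A_x$ for all $x\in T$. Then each of these signatures meets $B$, and any $r\ge2$ of them cover at least $(w+r)-w=r$ elements of $B$. This contradicts Lemma 4.1(i). Hence $C=A_x$ and $B=B_x$ for some $x\in T$.

By Lemma 4.1(i), the vectors indexed by $T\setminus\{x\}$ are independent on $B_x$, so the slope $\beta$ of $f'$ at $x$ is nonzero. By Lemma 4.1(ii), $f'/\beta$ and $f_x$ have the same slopes. Both vanish at $s^0$, so $f'=\beta f_x$.

The constant terms of $f'$ and $f_x$ are negative, so $\beta>0$. The only positive slope of $f'$ is at $v$. Therefore $x=v$, $f'=f_v$ and $C=A_v$. Finally, $C$ was arbitrary and $w<d$, so $A'_v=A_v$. ∎

### 4.3 Number of Experiments

Even with joint distributions and known targets, $\lceil\log_2p\rceil$ experiments are needed to identify all polytrees. With fewer, two nodes $u,v$ share a signature. If $u\to v$ and all other nodes are children of $v$, this edge can be reversed within the interventional equivalence class [21, Section 4.2].

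For variances, the count is governed by

$$\Phi(d,k)=\binom{d+k}{\lfloor(d+k)/2\rfloor}\Big/\binom{d+k}{k}.$$

**Theorem 4.4.** *(i) A $k$-resolving design with $d$ experiments on $p\ge k+2$ nodes satisfies $d\ge k+1$ and*

$$p\le(k+1)\,\Phi(d,k).$$

*(ii) If $d\ge k+4$, a strongly $k$-resolving design exists whenever*

$$p\le\max\left\{\frac{(k+1)^2}{270\,d}\,\Phi(d,k),\ \ (2d)^{-k}\binom d{\lfloor d/2\rfloor}\right\}.$$

The two bounds differ by a factor $O(d/k)$ in general, and by a bounded factor when $k$ is fixed.

**Corollary 4.5.** *As $p\to\infty$, the least number of experiments in a $k$-resolving design, and the least number in a strongly $k$-resolving design, are both*

*(a) $\log_2p+(k+\frac12)\log_2\log_2p+O_k(1)$, if $k$ is fixed;*

*(b) $(1+o(1))\log_2p$, if $k=o(\log p)$;*

*(c) $k+(2+o(1))\sqrt{k\ln(p/k)}$, if $p/k\to\infty$ and $\ln(p/k)=o(k)$.*

Both results are proved in Appendix B. By Theorems 4.2 and 4.3, these counts are necessary when the targets are known and sufficient when they are not.

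A uniformly random labeled tree has maximum degree $(1+o(1))\ln p/\ln\ln p$ with probability tending to one [12]. So by (b), a single design with $(1+o(1))\log_2p$ experiments identifies all but a vanishing fraction of all polytrees.

The logarithmic count breaks down once the skeleton contains a cycle. The following is proved in Appendix C.

**Proposition 4.6.** *For every design with $1\le d\le p-3$, there are connected DAGs $G,G'$ with $p$ edges, in-degree two and different skeletons, such that on a nonempty open set of parameters the variance table of $G$ is also a variance table of $G'$.*

### 4.4 Complete Procedure

Let $\hat s_v^j$ be the mean square of $n$ observations of $X_v^j$. The procedure looks for an equation with the correct sign pattern that holds approximately on enough rows. It does not use the targets. Its inputs are the bound $k$, an integer bound $K$ on the parameters, the weight $w$, a separation $m$, and a grid step $h$ with $1/h\in\mathbb N$.

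**Algorithm 1.** For each $v\in V$:

1. List the *candidates* $f(\sigma)=\sigma_v-c_0-\sum_{q\in Q}c_q\sigma_q$, where $v\notin Q$, $|Q|\le k$ and $c_0,c_q\in h\mathbb Z\cap[1/K,K]$.
2. *Accept* $f$ if $|f(\hat s^j)|\le2(1+kK)h$ for all but at most $w+m/4$ indices $j\in[d]$.
3. Return the set $Q$ of any accepted candidate as the parent set of $v$. Report failure if none is accepted.

Fix integers $k,K\ge1$ and $\alpha\in(0,1/4)$. We assume:

a) $G$ is a polytree of in-degree at most $k$. All $a_{uv}$ and $\omega_v$ lie in $[1/K,K]$, and all $s_v^j\le K$ almost surely.

b) All signatures have size $w$, and $|A_u\setminus A_v|\ge m:=\alpha d$ for $u\ne v$.

c) The interventional parameters are random and independent across experiments. For a fixed topological order $\prec$ and each $v\in I_j$, the conditional law of $s_v^j$ given $(s_u^j)_{u\prec v}$ has a density bounded by $K$.

d) Given the parameters, the experiments are independent, and the $n$ observations of each $X_v^j$ are independent. The dependence between observations of different variables in one experiment is arbitrary.

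Assumption c) is a quantitative form of genericity. By (2), it holds if the interventional coefficients are fixed and the interventional error variances are independent with densities at most $K$. Some condition of this kind is needed, since an intervention that only flips signs changes no variance.

**Theorem 4.7.** *There are $h,n_0,p_0$, depending only on $(k,K,\alpha)$, such that under a)–d), for $n\ge n_0$ and $p\ge p_0$, Algorithm 1 returns $G$ with probability at least $1-2/p$. Given $\hat s$, it uses $O(p^{k+1}d)$ operations.*

*Moreover, for every $\epsilon>0$ there is an $\alpha$ such that, for all large $p$, a design satisfying b) exists with $d\le(1+\epsilon)\log_2p$.*

The proof is in Appendix A. With these designs, each variable is observed $O(\log p)$ times in total. This is the order needed to learn just the skeleton from joint observational samples [10]. Our constants are exponential in $k^2/\alpha$, and we make no claim about practical performance.

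## 5 Examples

**Example 5.1.** Take three nodes $x,z,v$ and three experiments, each sparing a different node. Every edge is then $\mathcal I$-directly-identifiable in the sense of [21], so covariance matrices generically determine the polytree. However, $|B_v|=1$, so (4) fails for $S=\{x,z\}$.

Suppose $(s_x,s_z,s_v)$ equals $(1,2,3)$ in the observational experiment and $(2,3,4)$ in the experiment sparing $v$. Both rows satisfy $s_v=1+s_z$ and $s_v=2+s_x$. The variances cannot distinguish $x\to z\to v$ from $z\leftarrow x\to v$.

**Example 5.2.** For $p=20{,}000$, joint distributions with known targets require 15 experiments. The table gives bounds for variances alone. The last column uses the polynomial construction of Appendix B with the prime $\ell=d$.

| In-degree $k$ | Necessary, with known targets | Sufficient, with unknown targets |
|---|---|---|
| 1 | 20 | 23 |
| 2 | 22 | 29 |
| 3 | 24 | 37 |

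## 6 Conclusion

For polytrees of bounded in-degree, discarding all correlations and all target labels costs only $\Theta(\log\log p)$ additional experiments. Three questions remain open.

*Adaptive designs:* Our lower bounds concern designs fixed in advance. Sequential designs may remove the second-order term.

*Repeated mechanisms:* If a node receives the same intervention whenever it is targeted, the parameters are not generic in our sense, and (4) need not be the right criterion.

*Computation:* Algorithm 1 enumerates parent sets. We do not know whether a near-optimal number of experiments is compatible with a running time polynomial in both $p$ and $k$.

## Appendix A. Notes on Consistency

Assume a)–d). The signatures are distinct, so $p\le2^d$. Put

$$r=2k,\qquad M=2K^2,\qquad\eta=\frac1{4rK^2}.$$

Call an affine form *admissible* if it has at most $r$ nonzero slopes, all its coefficients lie in $[-M,M]$, and some slope has absolute value at least $\eta$. Write $g_x$ for the slope of $g$ at $x$ and $g_0$ for its constant term.

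**Lemma A.1.** *There are $\tau\in(0,\eta]$ and $d_0$, depending only on $(k,K,\alpha)$, such that for $d\ge d_0$ the following holds with probability at least $1-2^{-d}$. Every admissible form $g$ has a node $x$ with $g_x\neq0$ and*

$$\big|\{j\in A_x:|g(s^j)|\le\tau\}\big|<m/4.$$

*Proof.* Choose $\xi\in(0,1)$ so small that $\pi:=2K(2+rK)\xi$ satisfies $\pi^{\alpha/4}\le2^{-(r+3)}$. Set $\tau=\eta\xi^r$.

Consider first a *grid form* $\tilde g$, meaning one with between $1$ and $r$ nonzero slopes and all coefficients in $\tau\mathbb Z\cap[-M-1,M+1]$. Let $x$ be its $\prec$-last node with nonzero slope. For $j\in A_x$, condition on the coordinates of $s^j$ preceding $x$. The event

$$|\tilde g(s^j)|\le(2+rK)\,\xi\,|\tilde g_x|\tag{6}$$

confines $s_x^j$ to an interval of length $2(2+rK)\xi$. By c), it has probability at most $\pi$, independently across $j$. So (6) holds for at least $m/4$ indices in $A_x$ with probability at most $2^d\pi^{m/4}\le2^{-(r+2)d}$.

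There are at most $Cp^r\le C2^{rd}$ grid forms, where $C=((2M+3)/\tau)^{r+1}$. For $d\ge d_0:=\log_2C$, with probability at least $1-2^{-d}$, every grid form satisfies (6) for fewer than $m/4$ indices in the signature of its last node. Assume this event.

Now let $g$ be admissible. For $i=0,\dots,r$, let $x_i$ be the last node whose slope has absolute value at least $\eta\xi^i$. The sequence $x_0\preceq\dots\preceq x_r$ takes at most $r$ values, so $x_i=x_{i+1}=:x$ for some $i<r$. With $b=\eta\xi^i$, we have $|g_x|\ge b$ and $\tau\le b\xi$, and all later slopes are smaller than $b\xi$ in absolute value.

Delete these later slopes, and round the other coefficients away from zero to multiples of $\tau$. This gives a grid form $\tilde g$ with last node $x$ and $|\tilde g_x|\ge b$. On $[0,K]^V$ we have $|g-\tilde g|\le(1+rK)b\xi$. Hence $|g(s^j)|\le\tau$ implies (6). ∎

*Proof of Theorem 4.7.* Choose $h$ with $3(1+kK)h\le\tau$, and take $p_0\ge\max(2,2^{d_0})$.

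*Sampling error.* Call row $j$ *bad* for $v$ if $|\hat s_v^j-s_v^j|>h$. Given the table, Chebyshev's inequality bounds the probability of this event by $2K^2/(nh^2)$, independently across $j$. Choose $n_0$ with

$$\left(\frac{2K^2}{n_0h^2}\right)^{\alpha/(4(k+1))}\le\frac18.$$

The probability that some node has more than $m/(4(k+1))$ bad rows is then at most $p\,2^d8^{-d}\le2^{-d}$.

Assume that this does not happen and that the conclusion of Lemma A.1 holds. This has probability at least $1-2^{1-d}\ge1-2/p$. A candidate $f$ involves at most $k+1$ nodes, so on all but at most $m/4$ rows,

$$|f(\hat s^j)-f(s^j)|\le(1+kK)h.\tag{7}$$

*Some candidate is accepted.* Round $\omega_v$ and the $a_{uv}$ up to multiples of $h$. The resulting candidate $f$ satisfies $|f(s^j)|\le(1+kK)h$ for $j\in B_v$. By (7), it is accepted.

*Every accepted candidate is correct.* Let $f$ be accepted for $v$. By (7), there is a set $B\subseteq[d]$ with $|B|\ge d-w-m/2$ on which $|f(s^j)|\le\tau$. The form $f$ is admissible, so Lemma A.1 gives a node $x$ at which $f$ has slope $\beta\neq0$ and $|B\cap A_x|<m/4$. Consequently,

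$$|B_x\setminus B|=(d-w)-|B|+|B\cap A_x|<3m/4.\tag{8}$$

Put $g=f-\beta f_x$, where $f_x$ is the true form of node $x$ from Section 3.3. Then $g$ has slope zero at $x$, at most $2k$ nonzero slopes, and coefficients bounded by $K+K^2\le M$. It satisfies $|g(s^j)|\le\tau$ on $B\cap B_x$.

If $g$ were admissible, Lemma A.1 would give $z\neq x$ with $|A_z\cap B\cap B_x|<m/4$. Together with (8), this yields $|A_z\setminus A_x|<m$, contrary to b). So all slopes of $g$ are smaller than $\eta$ in absolute value.

By b), $|B_x|\ge m$, so (8) shows that $B\cap B_x$ is nonempty. Evaluating $g$ at one of its rows gives

$$|-c_0+\beta\omega_x|=|g_0|\le\tau+rK\eta\le\frac1{2K}.$$

Since $c_0\ge1/K$, this forces $\beta>0$. Hence $x=v$ and $\beta=1$. A node in the symmetric difference of $Q$ and $\operatorname{pa}(v)$ would now give $g$ a slope of absolute value at least $1/K>\eta$. Thus $Q=\operatorname{pa}(v)$.

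*Running time.* There are $O(p^k)$ candidates per node, and each is checked in $O(d)$ operations.

*Designs.* Following Gilbert [6], choose subsets of $[d]$ of size $\lfloor d/2\rfloor$ greedily, at pairwise Hamming distance at least $2\alpha d$. Each choice excludes at most $2^{H(2\alpha)d}$ sets, where $H$ is the binary entropy. This produces at least $2^{(1-H(2\alpha))d}/(d+1)$ signatures satisfying b). Take $\alpha$ with $(1+\epsilon)(1-H(2\alpha))>1$ and $d=\lfloor(1+\epsilon)\log_2p\rfloor$. ∎

## Appendix B. Bounds on Designs

For $0\le w\le d-k$,

$$\binom dw\Big/\binom{w+k}k=\binom{d+k}{w+k}\Big/\binom{d+k}k\le\Phi(d,k),\tag{9}$$

with equality at $w=\lfloor(d-k)/2\rfloor$.

*Proof of Theorem 4.4(i).* Applying (4) with $|S|=k+1$ gives $|A_v|+k+1\le d$. Order $[d]$ uniformly at random, and let $C_v$ consist of the first $|A_v|+k$ elements. By (9), the event $A_v\subseteq C_v$ has probability at least $1/\Phi(d,k)$.

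Suppose $k+2$ of these events occur together. Among the corresponding nodes, let $v$ have the largest signature. The other $k+1$ signatures lie in $C_v$, while $|C_v\setminus A_v|=k$. This contradicts (4). So at most $k+1$ events occur, and taking expectations gives $p/\Phi(d,k)\le k+1$. ∎

*Proof of Theorem 4.4(ii).* Definition 4.3 is inherited by subfamilies, so it suffices to construct a family of signatures of each stated size.

*Random construction.* Put $w=\lfloor(d-k)/2\rfloor\ge2$ and $M_t=\binom{w+t}t$. Select each $w$-subset of $[d]$ independently with probability

$$\pi=\frac{(k+1)(k+2)}{18e^2d\,M_k}\le1.$$

Call a selected set *spoiled* if, for some $1\le t\le k$, it lies together with $t$ other selected sets in a set of size $w+t$. The unspoiled sets satisfy Definition 4.3. Given that a set is selected, it is spoiled with probability at most

$$\sum_{t=1}^k\binom dt\binom{M_t}t\pi^t\le\sum_{t=1}^k\left(\frac{e^2d\,M_t\pi}{t^2}\right)^t.\tag{10}$$

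Since $M_t=(t+1)\cdots(t+w)/w!$ and $w\ge2$, the ratio $M_t/((t+1)(t+2))$ is nondecreasing in $t$. Also $(t+1)(t+2)\le6t^2$. Hence

$$\frac{M_t}{t^2}\le\frac{6M_k}{(k+1)(k+2)},$$

and (10) is at most $\sum_{t\ge1}3^{-t}=1/2$. By (9), the expected number of unspoiled sets is at least

$$\frac\pi2\binom dw\ge\frac{(k+1)^2}{270\,d}\,\Phi(d,k).$$

*Polynomial construction* (Graham and Sloane [7]). Choose a prime $\ell$ with $d\le\ell\le2d$, regard $[d]$ as a subset of $\mathbb F_\ell$, and put $w=\lfloor d/2\rfloor$. Classify the $w$-sets $A$ by the terms of degree at least $w-k$ in $P_A(Z)=\prod_{i\in A}(Z-i)$. There are at most $\ell^k$ classes, so one has at least $\ell^{-k}\binom dw$ members.

For distinct $A,A'$ in this class, $P_A-P_{A'}$ is nonzero, has degree at most $w-k-1$, and vanishes on $A\cap A'$. Thus $|A\cup A'|\ge w+k+1$, which implies Definition 4.3. ∎

*Proof of Corollary 4.5.* Adding an experiment with no targets preserves both properties, so existence is monotone in $d$.

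(a) For fixed $k$, the bound in (i) and the second bound in (ii) are both $\Theta_k(2^dd^{-k-1/2})$. Solve for $d$.

(b) Signatures must be distinct, so $d\ge\log_2p$. For $d=\lceil(1+\epsilon)\log_2p\rceil$ we have $k=o(d)$, and hence $\binom{d+k}k=2^{o(d)}$. The first bound in (ii) is then $2^{d-o(d)}\ge p$.

(c) With $w=\lfloor(d-k)/2\rfloor$, equation (9) gives

$$\Phi(d,k)=\prod_{i=1}^w\left(1+\frac{d-w-k}{k+i}\right).$$

Let $d=k+\lfloor\gamma\sqrt{k\ln(p/k)}\rfloor$ for fixed $\gamma>0$. Then $d-k\to\infty$ and $d-k=o(k)$, so

$$\ln\Phi(d,k)=(\gamma^2/4+o(1))\ln(p/k).$$

The bound in (i) and the first bound in (ii) are both $\Theta(k\Phi(d,k))$. For large $p$, designs therefore exist if $\gamma>2$ and do not exist if $\gamma<2$. ∎

## Appendix C. Graphs with One Cycle

*Proof of Proposition 4.6.* Choose distinct nodes $u_1,\dots,u_{p-3}$ that include a member of every nonempty $I_j$. Call the remaining nodes $x,z,v$, and write $u=u_{p-3}$. Both graphs contain the path

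$$x\to z\to u_1\to\dots\to u_{p-3}\to v.$$

The graph $G$ also contains $z\to v$, while $G'$ also contains $x\to v$.

As a base point for each graph, set all coefficients in all experiments to $1/4$, and choose the error variances so that every variance equals $1$. These error variances are positive.

Let $\theta$ be a parameter of $G$ near its base point. Copy to $G'$ the parameters of all nodes other than $v$, and keep both coefficients into $v$ equal to $1/4$. All variances except those of $v$ now agree. In $G'$,

$$\operatorname{Var}(X_v^j)=\omega_v'^{\,j}+\frac{s_x^j+s_u^j}{16}+\frac{s_x^j}{8}\prod_e\lambda_e^j,\tag{11}$$

where the product runs over the path from $x$ to $u$.

Choose the observational error variance of $v$ to match $s_v^0$. This also handles all experiments with no targets. If $v\in I_j$, choose $\omega_v'^{\,j}$ to match $s_v^j$.

Every remaining experiment $j$ targets some $u_i$. Expression (11) is affine, with nonzero slope, in the interventional coefficient of the edge into $u_i$. Adjust this coefficient to match $s_v^j$, and adjust the interventional error variance of $u_i$ to keep $s_{u_i}^j$ fixed. No other variance changes.

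All adjustments are continuous in $\theta$ and vanish at the base point. The error variances of $G'$ therefore stay positive on a neighborhood of it. ∎
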